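# CLASSIC Learning by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier and Pitt proved that the description logic CLASSIC is exactly learnable from membership (subsumption) queries and equivalence queries. We give a simpler, self-contained proof. A target of length $s$ determines a pool of $O(s^2)$ atomic descriptions. Every hypothesis of our learner is equivalent to a conjunction of atoms from this pool, and every counterexample eliminates one of them. The proof needs no least common subsumers, no bounds on the depth of label lattices, and no guessing of parameters. The running time is polynomial even when numbers are written in binary.

**Keywords:** Description logic, CLASSIC, exact learning, subsumption, queries

## 1. Introduction

We return to the problem of learning a CLASSIC description by questioning a teacher. The method of Frazier and Pitt (1996) combines the current hypothesis with a counterexample and then prunes the result with membership queries. The difficulty is to show that this process soon stops. We arrange the two steps so that it stops for the same reason as the elimination algorithm for Boolean conjunctions (Valiant, 1984).

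### 1.1. CLASSIC

We use the language and semantics of Frazier and Pitt. An interpretation has a set $I$ of *individuals*. It assigns subsets of $I$ to the *primitives*, pairwise disjoint subsets to the *disjoint primitives*, binary relations to the *roles*, and total functions $I\to I$ to the *attributes*. We call roles and attributes *letters*, and keep the word "role" for letters that are not attributes. The *$\sigma$-fillers* of $x$ are the individuals to which the letter $\sigma$ relates $x$. Descriptions are built as follows.¹

| Description | Holds of $x$ when |
|---|---|
| (PRIM $p$) | $x$ lies in the primitive $p$ |
| (ONE-OF $T$) | $x$ lies in some member of the finite set $T$ of disjoint primitives |
| (FILLS $\sigma$ $T$) | $x$ has a $\sigma$-filler in each member of such a set $T$ |
| (AT-LEAST $n$ $\sigma$), written $(\ge n\,\sigma)$ | $x$ has at least $n$ $\sigma$-fillers |
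| (AT-MOST $n$ $\sigma$), written $(\le n\,\sigma)$ | $x$ has at most $n$ $\sigma$-fillers |
| (SAME-AS $u$ $u'$), written $u\downarrow u'$ | the attribute words $u,u'$ lead from $x$ to the same individual |
| (ALL $\sigma$ $D$), written $\forall\sigma.D$ | $D$ holds of every $\sigma$-filler of $x$ |
| (AND $D_1\dots D_k$) | every $D_i$ holds of $x$ |

For a word $w=\sigma_1\cdots\sigma_k$, we abbreviate $\forall\sigma_1.\cdots\forall\sigma_k.D$ to $\forall w.D$. We write $C\sqsubseteq D$, and say that $D$ *subsumes* $C$, if in every interpretation $D$ holds wherever $C$ does.

### 1.2. Learning Protocol

A target description $C_*$ is hidden. A description $C$ is *positive* if $C\sqsubseteq C_*$. A *membership query* asks whether a description is positive. An *equivalence query* proposes a description $H$. Unless $H$ is equivalent to $C_*$, the teacher returns a *counterexample*, which is a description subsumed by exactly one of the two.

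Let $s$ be the length of $C_*$, and $t$ the length of the longest counterexample so far. Learning takes *polynomial time* if the time used is at every moment bounded by a polynomial in $s$ and $t$. The learner knows neither $s$ nor the target's vocabulary.

### 1.3. Summary of Results

Theorem 2 shows that CLASSIC is learnable in polynomial time with $O(s^2)$ equivalence queries. It contains Theorem 3 of Frazier and Pitt, whose bound also depends on the values of the integers involved, and it gives the fully polynomial version that they state without proof. The argument rests on two facts.

- Any counterexample lets us replace a positive hypothesis by a strictly more general positive one.
- Membership queries let us generalize any positive description to a positive conjunction of atoms from a small pool that depends only on the target.

Section 2 treats the easier graph model of their Theorems 1 and 2, and is not used later. Section 3 proves the facts about subsumption that we need. Section 4 contains the learning argument.

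### 1.4. Comparison to Previous Results

Frazier and Pitt take the correspondence between descriptions and graphs from earlier work, together with the cross-product as least common subsumer (Cohen, Borgida & Hirsh, 1992; Cohen & Hirsh, 1994). They prove a refinement lemma by a case analysis on strings and extend it to labels from a lattice of finite depth. They then bound a lattice for each of five constructors. Two of these lattices have infinite ascending chains, so their learner guesses a cutoff and restarts when the guess is too small. We keep their product-and-prune loop and their deletion of edges, and we adopt the binary search that they suggest for numbers.

The shortest analyses of such loops that we know concern conjunctive queries and use homomorphisms (ten Cate, Dalmau & Kolaitis, 2013; ten Cate & Dalmau, 2021; Funk, Jung & Lutz, 2021). Section 2 specializes that method, and we claim no novelty for it. It replaces the refinement lemma, but it leaves the label lattices and the guessing in place.

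It also leaves an obstacle found by Küsters and Borgida (2001). When attributes are total, a least common subsumer need not exist, and the cross-product can be too general. For example, $a\downarrow b$ and $ac\downarrow bc$ are both positive for the target $ac\downarrow bc$, yet the cross-product of their graphs asserts nothing. Funk, Jung and Lutz meet a related problem of infinite products, which they solve with compact models and repeated expansion and minimization.

Two observations remove this remaining work. First, the learner can delete a *symbol* everywhere at once. This confines the labels to the target's vocabulary, so that a single count measures progress on structure and labels together. Second, the next hypothesis need not subsume the counterexample, so one finite construction suffices in place of the least common subsumer.

Section 3 is an adaptation. Its graphs, normalization and countermodels follow Borgida and Patel-Schneider (1994), who build on Aït-Kaci (1984). Frazier and Pitt cite this material. We prove it, so that Theorem 2 depends on no outside result.

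## 2. Learning Labeled Equivalence Graphs

All our graphs are finite and rooted, with every vertex reachable from the root. Edges carry letters, and no vertex has two outgoing edges with the same letter. A word is *supported* if it labels a path from the root. Two words *meet* if their paths end at the same vertex.

In this section the letters come from a known finite set $\Sigma$. Vertices carry labels from a lattice that has a least element and a polynomial-time join, and whose chains have at most $d$ strict steps. The unlabeled case is $d=0$.

**Definition 1.** *$G_1$ subsumes $G_2$ if there is a map $\varphi$ from $G_1$ to $G_2$ that preserves the root and the lettered edges, and the label of each $\varphi(v)$ is at most that of $v$.*

The map is unique, since it sends the end of each word to the end of the same word. So this is the relation of Frazier and Pitt: supported words stay supported, words that meet still meet, and labels do not rise.

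The product $H\times G$ consists of the pairs of vertices reachable from the pair of roots. It has a $\sigma$-edge where both coordinates do, and its labels are joins. The projections show that it subsumes $H$ and $G$. Pairing the maps shows that any graph subsuming both subsumes it.

To *prune* a positive graph, try deleting each edge, along with whatever becomes unreachable, and keep the deletion if the result is positive. The learner first prunes the one-vertex graph with all loops and the least label. Given a counterexample $G$ to its hypothesis $H$, it prunes $H\times G$.

**THEOREM 1.** *This learner identifies a target graph $G_*$ with $n$ vertices after at most $n-1+nd$ counterexamples. Its time is polynomial in $|\Sigma|$, $d$, $|G_*|$ and the size of the largest counterexample so far.*

**Proof:** By induction all hypotheses and counterexamples are positive. An edge of a positive graph can be deleted exactly when it is not the image of an edge of $G_*$. Each hypothesis is therefore the image of $G_*$. It is determined up to isomorphism by the partition of the target's vertices into fibres of $\varphi$, together with the labels of the vertices $\varphi(v)$.

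The next hypothesis $H'$ subsumes $H$, so the map from $G_*$ to $H$ factors through $H'$. Thus the partition can only get finer and the labels can only rise. Something changes, because $H'$ subsumes the counterexample and $H$ does not. The partition changes at most $n-1$ times, and each of the $n$ labels at most $d$ times. Each round builds and prunes a graph with at most $n|G|$ vertices. ■

## 3. CLASSIC Descriptions as Graphs

### 3.1. Atoms and Normal Graphs

An *atom* is a description $\forall w.\beta$ in which $\beta$ is one of
$$(\text{PRIM }p),\quad (\text{ONE-OF }T),\quad u\downarrow u',\quad (\ge n\,r),\quad (\le n\,r),\quad (\text{FILLS }r\ q).$$
Here $r$ is a role and $q$ is a single disjoint primitive. The *words* of the atom are $w$ in the first two cases, $wu$ and $wu'$ in the third, and $wr$ in the last three.

Every description can be rewritten in polynomial time as a conjunction of atoms. Distribute ALL over AND and break up each FILLS. For an attribute $a$, replace (FILLS $a$ $q$) by $\forall a.(\text{ONE-OF }\{q\})$. A number restriction on $a$ is always true or always false, so drop it or replace it by (ONE-OF $\emptyset$). For a description of length $s$, the resulting words have at most $s+1$ distinct prefixes: the empty word, and one for each occurrence of a letter.

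The *color* of an individual is the disjoint primitive containing it, or "blank" if there is none. Let $U$ be the set of all colors, including blank.

**Definition 2.** *A description graph is either dead or live. The dead graph is a single vertex, also called dead, labeled $P=S=\emptyset$. A live graph has two parts.*

- *Its top island is a rooted graph of attribute edges. Each vertex carries a finite set $P$ of primitives and a set $S$, which is $U$ or a nonempty finite set of disjoint primitives.*
- *Its top role edges each lead from a top-island vertex to the root of a separate description graph, called a child. Each carries a role $r$ and a triple $(m,M,F)$, where $m\in\mathbb N$, $M\in\mathbb N\cup\{\infty\}$, and $F$ is a finite set of disjoint primitives.*

The dead graph holds of nothing. A live graph holds of $x$ if some map $f$ from its top island to individuals sends the root to $x$ and satisfies the following.

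- For each attribute edge $v\xrightarrow{a}v'$, we have $f(v')=a(f(v))$.
- Each $f(v)$ lies in every primitive of $v$'s set $P$ and has its color in $v$'s set $S$.
- For each role edge at $v$, the individual $f(v)$ has between $m$ and $M$ $r$-fillers, every color of $F$ occurs among them, and the child holds of all of them.

From now on subsumption has its meaning from Section 1.1, for graphs as well as descriptions.

**Definition 3.** *A description graph is normal if every role edge, at any depth, satisfies the following, where $S$ is the set at the head of the edge.*

- (N1) $|F|\le m\le M$ and $F\subseteq S$.
- (N2) If $S=\emptyset$ then $M=0$.
- (N3) If $M=|F|$ then $S=F$.
- (N4) If $S=\{q\}$ for a disjoint primitive $q$, and $m\ge1$, then $F=S$.

**LEMMA 1.** *Every description can be converted in polynomial time to an equivalent normal graph.*

**Proof:** Write each atom $\forall w.\beta$ as $\forall y.\gamma$, where $y$ is the longest attribute prefix of $w$. Form the prefix tree of these words $y$, including $yu$ and $yu'$ when $\gamma$ is $u\downarrow u'$. Identify the ends of each such pair. Then merge equally lettered edges leaving a common vertex, and their heads, until none remain. Since attributes are total functions, an edge-respecting map $f$ on this island exists exactly when these equations hold.

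Record every other $\gamma$ at the end of $y$. Start from $P=F=\emptyset$, $S=U$, $m=0$, $M=\infty$, and take unions for $P$ and $F$, intersections for $S$, maxima for $m$ and minima for $M$. Create an $r$-edge only where some $\gamma$ concerns $r$. Build its child recursively from the atoms $\alpha$ for which $\forall r.\alpha$ is recorded there. Each atom enters at most one child, so this takes polynomial time.

Now apply the following steps, in order, to each top role edge.

1. If $M=|F|$, replace $S$ by $S\cap F$, making the child dead if this is empty.
2. If $S=\emptyset$, set $M=0$.
3. Replace $m$ by $\max(m,|F|)$.
4. If $S=\{q\}$ and $m\ge1$, add $q$ to $F$.

Each step records a consequence of the constraints present, and leaves the child normal. If some top vertex has $S=\emptyset$, or some top role edge has $m>M$ or $F\not\subseteq S$, the description is unsatisfiable and we return the dead graph. Otherwise (N1), (N2) and (N4) hold by construction. If step 2 or step 4 changed anything then $S=F$, and if neither did then step 1 gives (N3). ■

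### 3.2. Reading Atoms from a Graph

To *pad* a graph is to give a live vertex an edge with a missing letter, leading to a new vertex. The new vertex gets $P=\emptyset$ and $S=U$, and a new role edge gets $(0,\infty,\emptyset)$. Padding preserves meaning and normality. Repeated padding attaches trees, so each added vertex has exactly one incoming edge.

**Definition 4.** *A graph shows the atom $\forall w.\beta$ if some prefix of $w$ ends at a dead vertex, or if the relevant test succeeds once the graph is padded to support the atom's words:*

- *for* (PRIM $p$) *or* (ONE-OF $T$), *that $p\in P$ or $S\subseteq T$, respectively, at the end of $w$;*
- *for $u\downarrow u'$, that $wu$ and $wu'$ meet;*
- *for $(\ge n\,r)$, $(\le n\,r)$ or* (FILLS $r$ $q$), *that $m\ge n$, $M\le n$ or $q\in F$, respectively, on the last edge of $wr$.*

**LEMMA 2.** *For a normal graph $K$ and an atom $\alpha$, we have $K\sqsubseteq\alpha$ if and only if $K$ shows $\alpha$.*

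**Proof:** Let $\alpha=\forall w.\beta$, and pad $K$ along its words as far as possible. Suppose $K$ holds of $x$. By induction on $w$, each individual reached from $x$ along $w$ is the image of the end of $w$ under a map $f$ as above for the island containing that end. In particular, no individual is reached through a dead vertex. So shown atoms hold.

For the converse we build models of live normal graphs recursively. A *list* for a role edge consists of the colors of $F$, once each, followed by copies of one color $c\in S$, with total length $k$ between $m$ and $M$. For a dead child the list is empty. Lists exist by (N1) and (N2). Every $c\in S$ occurs in some list: if $c\notin F$, then $M>|F|$ by (N3), and we take $k=\max(m,|F|+1)$.

Take the top vertices as individuals and the attribute edges as attribute values, with $a(v)=v$ where an edge is missing. Put each vertex in exactly the primitives of its set $P$, and give it any color from its set $S$. For each role edge choose a list, and take as fillers the roots of disjoint models of the child that have the listed colors. Add no other fillers. The graph then holds of its root.

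Any model of a child built in this way can serve as a filler, because the color of its root occurs in some list. So if $K$ does not show $\alpha$, it suffices to falsify $\beta$ at the end of $w$ and then extend the model back along $w$, island by island. An unshown primitive or equation fails there automatically. For the other cases choose as follows.

- For (ONE-OF $T$), take a color in $S\setminus T$.
- For $(\ge n\,r)$, take $k=m$.
- For $(\le n\,r)$, take $k=\max(m,n+1)$. The child is live by (N2).
- For (FILLS $r$ $q$), take the empty list if $m=0$. Otherwise take $c\ne q$, which (N2) and (N4) permit. ■

A set of words *covers* $K$ if it is nonempty and prefix-closed, its words are supported, and their paths use every edge.

**LEMMA 3.** *If $W$ covers a normal graph $K$, then $K$ is equivalent to the conjunction of the following atoms, all of whose words $K$ supports.*

1. *For $z\in W$: the atoms $\forall z.\beta$ stating the labels $P,S$ at the end of $z$.*
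2. *For $zr\in W$ with $r$ a role: the atoms $\forall z.\beta$ stating the label $(m,M,F)$ of its last edge.*
3. *For $wu,w'u'\in W$ that meet, where $u,u'$ are their longest attribute suffixes: the atom $\forall w.(u\downarrow u')$.*

*No atom is needed for $S=U$ or for $M=\infty$.*

**Proof:** In item 3, both $w$ and $w'$ end at the root of the same island. Hence $K$ supports the words of all these atoms and shows the atoms.

Conversely, suppose they hold of $x$. Then $K$ is live by item 1. For a top vertex $v$, let $f(v)$ be the individual reached from $x$ by any word of $W$ ending at $v$. This is well defined by item 3. It respects attribute edges, since each is the last edge of a word in $W$. It respects labels by items 1 and 2.

For an $r$-edge at $v$, the set $\{z':zrz'\in W\text{ for some }z\text{ ending at }v\}$ covers the child. Each atom for this cover, prefixed by a suitable $\forall zr$, is among the atoms for $W$, so it holds of every $r$-filler of $f(v)$. By induction the child holds of these fillers. ■

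A spanning tree gives a cover with one nonempty word per edge. Thus normal graphs convert to descriptions in polynomial time, and we may use them in queries. By Lemma 2, **a normal graph is positive exactly when it shows every atom of the target.**

## 4. Learning CLASSIC

Let $W_*$ consist of the empty word and all prefixes of words of the target's atoms. Let $Q$ be the set of disjoint primitives in the target. Let $N$ consist of $0,\dots,s$ and the numbers in the target.

**Definition 5.** *The pool consists of the following atoms, where $p$ is a primitive of the target, $q\in Q$ and $n\in N$.*

1. *For $z\in W_*$:* $\forall z.(\text{PRIM }p)$, $\forall z.(\text{ONE-OF }Q)$ *and* $\forall z.(\text{ONE-OF }Q\setminus\{q\})$.
2. *For $zr\in W_*$ with $r$ a role:* $\forall z.(\ge n\,r)$, $\forall z.(\le n\,r)$ *and* $\forall z.(\text{FILLS }r\ q)$.
3. *For $wu,w'u'\in W_*$ with longest attribute suffixes $u,u'$:* $\forall w.(u\downarrow u')$.

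The pool has $O(s^2)$ members, and appears only in the analysis. We state the two lemmas that drive the algorithm, derive the theorem, and then prove the lemmas.

**LEMMA 4.** *Given a positive normal graph $K$, a procedure* **Prune** *uses membership queries to find a positive normal graph $H\sqsupseteq K$ that is equivalent to a conjunction of pool atoms. The size of $H$ is polynomial in $s$, and the time is polynomial in $s$ and the size of $K$.*

**LEMMA 5.** *Given a positive normal graph $H$ and a positive description $C\not\sqsubseteq H$, a procedure* **Split** *finds in polynomial time a positive normal graph $K$ with $H\sqsubseteq K$ and $K\not\sqsubseteq H$.*

```
Learn
1  H := Prune(the dead graph)
2  While the equivalence query on H returns a counterexample C
3      H := Prune(Split(H, C))
4  Return H
```

*Figure 1.* The learning algorithm.

**THEOREM 2.** **Learn** *exactly learns* CLASSIC *from membership and equivalence queries. It makes $O(s^2)$ equivalence queries, and the time it has used is at every moment polynomial in $s$ and $t$, with numbers written in binary.*

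**Proof:** The dead graph is positive. If $H$ is positive, any counterexample $C$ is positive and satisfies $C\not\sqsubseteq H$. The two lemmas then make the next hypothesis $H'$ positive and strictly more general than $H$.

Every pool atom that subsumes $H'$ also subsumes $H$. Since $H$ is equivalent to a conjunction of pool atoms and $H'\not\sqsubseteq H$, some pool atom subsumes $H$ but not $H'$. So each round permanently eliminates a pool atom, and there are $O(s^2)$ rounds. Hypotheses have size polynomial in $s$, so each round takes time polynomial in $s$ and $t$. ■

### 4.1. Pruning

**Proof of Lemma 4:** Apply the following two moves for as long as some move leaves the graph positive.

- *Delete an edge*, along with whatever becomes unreachable.
- *Forget a symbol*: choose a primitive or disjoint primitive written in the labels, remove it from every $P$ and $F$, and replace by $U$ every $S$ that contains it.

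Both moves generalize the graph. Each lowers the number of edges plus symbols, so polynomially many queries suffice.

Both moves also preserve normality. Only (N3) and (N4) under forgetting need a check. If $M=|F|$ afterwards, then $F$ lost nothing, by (N1). So $S=F$ held before, and neither set changed. If $S=\{q\}$ and $m\ge1$ afterwards, then $F=S=\{q\}$ held before, and $q$ was not forgotten.

An edge that lies on the path of no supported word of $W_*$ plays no part in showing the target's atoms, so it can be deleted. A symbol absent from the target can be forgotten: no target atom asks for it in $P$ or $F$, and a set $S$ containing it passes none of the target's tests $S\subseteq T$. Hence, when no move remains, the supported words of $W_*$ cover the graph, and only the target's symbols occur in it.

Finally treat the role edges in turn. Lower $m$ to the least value $\ge|F|$ that keeps the graph positive. If the child is live, raise $M$ to the greatest value, possibly $\infty$, that keeps it positive. Every graph tried is normal. By Lemma 2, the final $m$ is $|F|$ or a number in the target, and the final $M$ is $0$, $\infty$ or a number in the target. All finite values thus lie in $N$. Doubling and bisection find each with $O(s)$ queries, after first trying $\infty$ for $M$.

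The result $H$ has at most $s$ edges and size polynomial in $s$. Apply Lemma 3 with the supported words of $W_*$. Every atom obtained is in the pool, except perhaps those of the form $\forall z.(\text{ONE-OF }S)$. For these $S\subseteq Q$, and
$$S=Q\cap\bigcap_{q\in Q\setminus S}(Q\setminus\{q\}).$$
Each individual has just one color, so such an atom is equivalent to a conjunction of pool atoms. ■

### 4.2. Splitting

We use a product that follows $H$ throughout, and remembers the position in $G$ only while the path stays inside both graphs.

**Definition 6.** *Let $H$ and $G$ be normal graphs, and let $A$ be the set of attributes in $G$. If either graph is dead, $H\otimes G$ is the other. Otherwise take as top vertices the pairs $(h,g)$, with $h$ a top vertex of $H$ and $g$ a top vertex of $G$ or a new symbol $*$, together with leaves $[h,a]$ for $a\in A$. Add edges and labels as follows, where primed labels belong to $G$, and keep the part reachable from the pair of roots.*

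1. *If $h\xrightarrow{a}h_1$ is an attribute edge, then $(h,g)\xrightarrow{a}(h_1,g_1)$, where $g_1$ is the $a$-successor of $g$, or $*$ if there is none.*
2. *If $a\in A$ and $h$ has no $a$-edge, then $(h,g)\xrightarrow{a}[h,a]$ for every $g$.*
3. *A pair with $g\ne*$ is labeled $P\cap P'$ and $S\cup S'$. The other top vertices are labeled $\emptyset$ and $U$.*
4. *If $h$ and $g$ both have an edge for the role $r$, then $(h,g)$ has an $r$-edge labeled $(\min(m,m'),\max(M,M'),F\cap F')$. Its child is the $\otimes$-product of their children.*

In the example of Section 1.4, with $H$ for $a\downarrow b$ and $G$ for $ac\downarrow bc$, rule 1 separates $a$ from $b$ and rule 2 makes $ac$ and $bc$ meet.

**Proof of Lemma 5:** We show by induction on the nesting of islands that, for any normal $H$ and $G$, the graph $K=H\otimes G$ has three properties.

- (a) $K$ is normal and $H\sqsubseteq K$.
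- (b) If $H$ and $G$ both show an atom, so does $K$.
- (c) If $K$ shows an atom whose words both $H$ and $G$ support, then $G$ shows it.

All three are immediate if either graph is dead, so let both be live.

*Property (a).* Given a map $f$ for $H$, send $(h,g)$ to $f(h)$ and $[h,a]$ to $a(f(h))$. This respects edges and the weakened labels, and induction handles the children. So $H\sqsubseteq K$.

The head of a role edge in rule 4 carries $S\cup S'$, so (N1) and (N2) are inherited. If $\max(M,M')=|F\cap F'|$, then (N1) forces $F=F'$ and $M=M'=|F|$, so $S=S'=F$. If $S\cup S'=\{q\}$ and $m,m'\ge1$, then $S$ and $S'$ are nonempty by (N2), so $F=F'=\{q\}$. This gives (N3) and (N4).

*Properties (b) and (c).* Write the atom $\forall w.\beta$ as $\forall y.\gamma$, with $y$ the longest attribute prefix of $w$.

**Case 1: $\gamma$ is not an equation.** Then $\gamma$ concerns either the vertex at the end of $y$, or the last edge or the child reached by a word $yr$. Suppose both graphs support this word. A label from rule 3 or 4 passes a test exactly when both original labels do, and induction handles $\gamma=\forall r.\alpha$. This gives (b) and (c). If one graph does not support the word, then (c) does not apply, and that graph tests the atom entirely on padding. It shows the atom only if $\beta$ has the form $(\ge0\,r')$ or $u\downarrow u$, and every graph shows such an atom.

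**Case 2: $\gamma$ is an equation.** Let $y_1,y_2$ be the atom's words. An attribute word supported in $H$ ends in $K$ at $(h,g)$, where $h$ is its end in $H$, and $g$ is its end in $G$ or $*$ if it has none. This proves (c). It also proves (b) when $H$ supports $y_1$ and $y_2$.

Otherwise, under the hypothesis of (b), the two words meet in a padding tree of $H$. Then $y_i=z_iaz$, where $z_1,z_2$ meet at a vertex $h$ of $H$ that has no $a$-edge. If $a\in A$, then $z_1a$ and $z_2a$ meet in $K$ at $[h,a]$. If $a\notin A$, the suffix $az$ runs through padding in $G$ too. Retracing the unique incoming edges shows that $z_1,z_2$ meet in the padded $G$, so they meet in $K$ by the preceding paragraph. Either way, $y_1$ and $y_2$ meet in the padded $K$. This completes the induction.

**Split** now converts $C$ to a normal graph $G$, and writes $H$ as a conjunction of atoms by Lemma 3. Since $C\not\sqsubseteq H$, one of these atoms, $\alpha$, is not shown by $G$. The graph $H$ supports the words of $\alpha$. Pad $G$ so that it does too, and return $K=H\otimes G$.

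By (a), $K$ is normal and $H\sqsubseteq K$. By (b), $K$ shows every target atom and is therefore positive. By (c), $K$ does not show $\alpha$, so $K\not\sqsubseteq H$.

It remains to bound the size. Top islands with $i$ and $j$ vertices produce at most $(|A|+2)ij$ vertices, and each pair of children is combined at most once. By induction, $K$ has at most $|A|+2$ times the product of the vertex counts of $H$ and $G$. So the construction takes polynomial time. ■

## 5. Summary

The learnability of CLASSIC follows by counting the atoms in a fixed pool. Pruning keeps each hypothesis within the pool, and splitting ensures that each counterexample removes an atom. Lemmas 1 and 2 also decide subsumption in polynomial time. The standard replacement of equivalence queries by sampling (Angluin, 1988) therefore gives PAC learning with membership queries, which is Theorem 4 of Frazier and Pitt.

We have taken attributes to be total, as their definition of an interpretation does. We have not treated partial attributes, nor their results on noise, unions and learning from individuals.

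## Notes

1. A SAME-AS chain may be empty, and then denotes the identity. This is needed to express cycles through the root, which Frazier and Pitt allow. The empty AND and the empty ONE-OF may be read as abbreviations of $(\ge0\,\sigma)$ and (AND $(\ge1\,\sigma)$ $(\le0\,\sigma)$), for any letter $\sigma$. A disjoint primitive $q$ used on its own is written (ONE-OF $\{q\}$).
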